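\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{The query complexity of equilibrium prices in a multi-asset mean-field game model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many evaluations of the agents' costs a randomized algorithm needs, in the worst case, to compute the equilibrium price in a mean-field game with $d$ assets. The initial holdings are uniform on the unit cube, the trading cost is $|\alpha|^2/2$, and the running and terminal costs are $1$-Lipschitz, with Hessians bounded by $a^2$ and $b$. If the horizon $T$ is at most the conjugate time $T_*=a^{-1}\arctan(a/b)$, the number of evaluations is bounded independently of $d$. For every $T>T_*$ it is exponential in $d$, already at a small fixed tolerance. For $a=0$ we determine the exact rate: the number is $((1+bT)/2)^{d/2+o(d)}$ whenever $bT>1$ and the tolerance tends to zero subexponentially in $d$. For $a,b>0$, long horizons and small fixed tolerances, it is $e^{(aT/2+O(1))d}$. These results show how far the price-optimization approach of Wang, Wu Fung and Nurbekyan can be taken in high dimensions without convexity.
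\end{abstract}

\section{Introduction}

We consider a market in which a continuum of agents trade $d$ assets over a time interval $[0,T]$. The model goes back to~\cite{GS}, and we use it in the form studied for $d=1$ by Wang, Wu Fung and Nurbekyan~\cite{WFN}. Given a price $\omega\in L^2=L^2(0,T;\R^d)$, an agent with initial holdings $x\in\R^d$ solves
\begin{equation}\label{eq:agent}
\begin{split}
\phi_\omega(x)=&\inf_{\alpha\in L^2}\int_0^T\Big[\frac{|\alpha(t)|^2}{2}+\alpha(t)\cdot\omega(t)+V(z(t))\Big]dt+g(z(T))\\
\text{s.t. }&\dot z(t)=\alpha(t),\quad z(0)=x.
\end{split}
\end{equation}
We write $\alpha^*_{x,\omega}$ for an optimal trading rate. As in the experiments of~\cite{WFN}, the initial holdings are uniformly distributed, here on $\Omega=[0,1]^d$. A price $\omega^*$ is an \emph{equilibrium price} for the supply $Q\in L^2$ if
\begin{equation}\label{eq:clearing}
\int_\Omega\alpha^*_{x,\omega^*}(t)\,dx=Q(t)\quad\text{for a.e. }t\in(0,T).
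\end{equation}

It is proved in~\cite{WFN} that the equilibrium prices are the minimizers of
\begin{equation}\label{eq:I}
I[\omega]=\int_0^TQ\cdot\omega\,dt-\int_\Omega\phi_\omega(x)\,dx,
\end{equation}
a functional that is convex whether or not $V$ and $g$ are. That paper derives a primal-dual algorithm which accesses $V$ and $g$ only through evaluation and automatic differentiation. It also stresses that the approach needs no convexity of the costs and carries over to higher dimensions. Our goal is to determine the cost of having both features at once.

Fix $T>0$ and $a,b\ge0$, not both zero. We impose the hypotheses of~\cite{WFN} with constants that do not depend on $d$: the functions $V,g$ belong to $C^2(\R^d)$, and
\begin{equation}\label{eq:class}
|\nabla V|\le1,\quad|\nabla g|\le1,\quad\|D^2V\|\le a^2,\quad\|D^2g\|\le b,\quad\|Q\|_2\le1.
\end{equation}
Vectors carry the Euclidean norm and matrices the operator norm. Under these hypotheses there is exactly one equilibrium price (Proposition~\ref{prp:I}).

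\begin{definition}
A \emph{query} at $z\in\R^d$ returns $V(z)$, $g(z)$, $\nabla V(z)$ and $\nabla g(z)$. Consider randomized algorithms that know $d,\eps,a,b,T,Q$ and choose their queries adaptively. We denote by $N(d,\eps)$ the least $N$ for which one of them, on all data satisfying~\eqref{eq:class}, makes at most $N$ queries and returns a price $\omega$ that satisfies $\|\omega-\omega^*\|_2\le\eps$ with probability at least $2/3$.
\end{definition}

Let
\begin{equation}\label{eq:Tstar}
T_*=\frac1a\arctan\frac ab,\qquad Y(t)=\cosh at+\frac ba\sinh at.
\end{equation}
For $a=0$ these mean $T_*=1/b$ and $Y(t)=1+bt$, and for $b=0$ we have $T_*=\pi/(2a)$. When $T>T_*$ we define two numbers greater than one:
\begin{equation}\label{eq:kappa}
\kappa_-=\max\Big\{\sqrt{\frac{1+bT}{2}},\ 1+\frac{a^2(T-T_*)}{4(a^2T+b)}\Big\},\qquad\kappa_+=\sqrt{\frac{Y(T)}{Y(T_*)}}.
\end{equation}
Throughout, $C$ denotes positive constants that depend only on $a,b,T$. Our main result is the following.

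\begin{theorem}\label{thm:main}
Let the initial holdings be uniform on $[0,1]^d$, and let $0<\eps\le1$.
\begin{enumerate}
\item[(i)] If $T\le T_*$, then $N(d,\eps)\le C\eps^{-10}$ for all $d$.
\item[(ii)] If $T>T_*$, then $N(d,\eps)\le\kappa_+^d\,e^{Cd^{3/4}}\eps^{-28}$ for all $d$. Conversely, for every $\kappa\in(1,\kappa_-)$ there are $\eps_0>0$ and $d_0$ such that $N(d,\eps)\ge\kappa^d$ for all $\eps\le\eps_0$ and $d\ge d_0$.
\item[(iii)] If $a=0$ and $bT>1$, then for every sequence $\eps_d\to0$ with $\log(1/\eps_d)=o(d)$,
\[
\lim_{d\to\infty}N(d,\eps_d)^{1/d}=\sqrt{\frac{1+bT}{2}}.
\]
\item[(iv)] If $a,b>0$, there are $K$ and $T_0$, depending only on $a,b$, with the following property. For every $T\ge T_0$ and every sufficiently small $\eps$ (depending on $a,b,T$),
\[
\limsup_{d\to\infty}\Big|\frac{\log N(d,\eps)}{d}-\frac{aT}{2}\Big|\le K.
\]
\end{enumerate}
The lower bounds already hold for $Q=0$ and $V,g\in C^\infty$, even if a query returns all derivatives of $V$ and $g$ at the point.
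\end{theorem}

Part~(i) is routine, because~\eqref{eq:agent} is a convex problem for $T\le T_*$. By part~(ii), the curse of dimensionality appears exactly when the bounds~\eqref{eq:class} cease to guarantee this convexity.

Both sides of~(iii) depend on the fact that the price is determined by the whole population. For the lower bound, one hidden well is of no use, since it attracts a vanishing fraction of the agents. We hide many wells, of exponentially small total volume, whose regions of attraction cover most of a face of $\Omega$. They move the price because, for $Q=0$, the opening price of an asset equals the difference between the mean optimal costs on two opposite faces.

For the upper bound, an individual agent may have a very large set of nearly optimal trajectories, but we show that the average agent cannot. This follows from an $L^2$ estimate for the heat equation, weighted by a solution of the Hamilton--Jacobi equation. We then find the global optimum of a random agent by simulated tempering, and use it in Algorithm~\ref{alg:main}. The wells and the $L^2$ estimate lead to the same constant $(1+bT)/2$.

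\begin{algorithm}[H]
\caption{Price iteration with global responses of sampled agents}\label{alg:main}
\begin{algorithmic}[1]
\Require Supply $Q$, query access to $V,g$, number of steps $m$, accuracy $\delta$.
\State Set $R=(1+T)\sqrt T$, $\mathcal B=\{\omega:\|\omega+Q\|_2\le R\}$ and $\omega^{(1)}=-Q$.
\For{$k=1,\dots,m$}
\State Draw $x^{(k)}$ uniformly from $\Omega$.
\State Compute a response $\alpha^{(k)}$ of $x^{(k)}$ to $\omega^{(k)}$ (Proposition~\ref{prp:convex} if $T\le T_*$, Proposition~\ref{prp:response} otherwise).
\State $\omega^{(k+1)}\gets$ the projection of $\omega^{(k)}+m^{-1/2}(\alpha^{(k)}-Q)$ onto $\mathcal B$.
\EndFor
\State \Return $\bar\omega=\frac1m\sum_{k=1}^m\omega^{(k)}$.
\end{algorithmic}
\end{algorithm}

Sections~\ref{sec:related} and~\ref{sec:modeling} discuss earlier work and the scope of the model. Sections~\ref{sec:single} and~\ref{sec:price} collect what we need about~\eqref{eq:agent} and~\eqref{eq:I}. We prove the upper bounds in Section~\ref{sec:alg}. In Section~\ref{sec:examples} we construct the hard examples and finish the proof of Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} states what remains open.

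\subsection{Related work}\label{sec:related}

Besides~\cite{WFN}, numerical methods for this price model include a semi-Lagrangian scheme~\cite{AG}, neural networks~\cite{GGL} and, for one asset, a preconditioned extragradient method~\cite{GG}. The authors of~\cite{WFN} note that the convergence theory of their iteration does not cover nonconvex agents, and they report good performance for $d=1$. We know of no earlier query lower bound for this model.

Pointwise evaluation of value functions by optimization was developed in~\cite{DO} for convex data and in~\cite{CDOY} for more general problems. The Gaussian integrals in Section~\ref{sec:alg} are of the kind used in~\cite{OHF} to approximate Moreau envelopes.

Hiding a well from the queries is the classical way to prove lower bounds in global optimization~\cite{NY}. It shows that minimizing a single function with bounded Hessian on a ball, to accuracy $\delta$, takes at least $(c/\delta)^{d/2}$ queries. The closest recent results that we know are the bounds for smooth nonconvex optimization and sampling in~\cite{MCJFJ,HZ}, and Belomestny's bounds for a discounted Bellman equation at one state~\cite{Bel}. They concern one objective, target density or initial state, and they leave constants in the base or in the exponent undetermined. They do not give lower bounds for a price, which averages over initial states. Indeed, by Theorem~\ref{thm:main}(ii), the exponent of $1/\eps$ for the price does not grow with $d$.

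Our tools have the following origins. Propositions~\ref{prp:agent} and~\ref{prp:I} adapt~\cite[Sections 2 and 3]{WFN}, adding the standard duality between smoothness and strong convexity. The outer loop of Algorithm~\ref{alg:main} is robust stochastic approximation~\cite{NJLS}. The $L^2$ estimate is Aronson's integral maximum principle; see~\cite{Gri}. The determinant is computed as in~\cite{GY}. Simulated tempering is due to~\cite{MP} and was analyzed for mixtures in~\cite{GLR}; we bound its hitting time by the electrical network method and random paths~\cite{CRRST,LP}. The examples use random coverings in the manner of Rogers~\cite{Rog}, and regularization by convex envelopes as in~\cite{LL,ALM}.

\subsection{Modeling considerations}\label{sec:modeling}

The trading cost in~\cite{WFN} is $c_0|\alpha|^2/2$, and dividing the objective by $c_0$ gives~\eqref{eq:agent}. We count only queries, and we treat the costs as black boxes. The lower bounds therefore say nothing about methods that exploit special formulas for $V$ and $g$. They do apply to the $d$-asset version of~\cite[Algorithm 1]{WFN}, with any initialization and step sizes. That algorithm makes one query for each agent, time node and iteration.

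\section{Analysis of the single-agent problem}\label{sec:single}

For the trajectory $z$ that starts at $x$ with control $\alpha$, put $P_x(\alpha)=\int_0^TV(z)\,dt+g(z(T))$. Its gradient in $L^2$ is
\begin{equation}\label{eq:gradP}
\nabla P_x(\alpha)(t)=\int_t^T\nabla V(z(s))\,ds+\nabla g(z(T)).
\end{equation}
This is a $1$-Lipschitz function of $t$, bounded by $1+T$. In particular, $P_x$ is Lipschitz with constant $R=(1+T)\sqrt T$. By the Cauchy--Schwarz inequality, $\alpha\mapsto\nabla P_x(\alpha)$ is Lipschitz with constant
\[
\beta=\sup\big\{a^2\|\eta\|_2^2+b|\eta(T)|^2:\ \eta(0)=0,\ \|\dot\eta\|_2=1\big\}\le a^2T^2+bT.
\]
In the variable $v=\alpha+\omega$, problem~\eqref{eq:agent} reads
\begin{equation}\label{eq:E}
\phi_\omega(x)+\tfrac12\|\omega\|_2^2=\inf_{v\in L^2}E(v),\qquad E(v)=\tfrac12\|v\|_2^2+P_x(v-\omega).
\end{equation}

\begin{proposition}\label{prp:agent}
Problem~\eqref{eq:agent} has a minimizer, and every minimizer $\alpha$ satisfies
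\begin{equation}\label{eq:foc}
\alpha+\omega=-\nabla P_x(\alpha).
\end{equation}
The function $\phi_\omega$ is $(1+T)$-Lipschitz. Wherever it is differentiable, the minimizer is unique and $\nabla\phi_\omega(x)=\nabla P_x(\alpha)(0)$.
\end{proposition}

\begin{proof}
The functional $E$ is coercive. It is weakly lower semicontinuous, because weak convergence of controls implies uniform convergence of trajectories. Hence a minimizer exists, and~\eqref{eq:foc} says that $\nabla E$ vanishes there.

For a fixed control, the cost is a $(1+T)$-Lipschitz function of the initial state, with gradient $\nabla P_x(\alpha)(0)$. Thus $\phi_\omega$ is Lipschitz. If $\alpha$ is optimal at $x$, this function touches $\phi_\omega$ from above at $x$, which gives the formula for $\nabla\phi_\omega(x)$. The pair $(z,v)$ then solves $\dot z=v-\omega$, $\dot v=\nabla V(z)$ with initial value $(x,-\nabla\phi_\omega(x))$, and so it is unique.
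\end{proof}

We use the basic inequality of the projected gradient method twice. Let $u_1$ lie in a closed ball of radius $R$ in a Hilbert space, and let $u_{k+1}$ be the projection of $u_k-m^{-1/2}q_k$ onto that ball. Expanding $\|u_{k+1}-u\|^2\le\|u_k-m^{-1/2}q_k-u\|^2$ and summing gives, for every $u$ in the ball,
\begin{equation}\label{eq:regret}
\frac1m\sum_{k=1}^m\langle q_k,u_k-u\rangle\le\frac{4R^2+\max_k\|q_k\|^2}{2\sqrt m}.
\end{equation}

\begin{proposition}\label{prp:convex}
Let $T\le T_*$, $x\in\R^d$, $\|\omega\|_2\le M$ and $0<\delta\le1$. A deterministic method with at most $C(M)\delta^{-3}$ queries returns a number within $\delta$ of $\min E$, and a function $v$ with $\|v\|_2\le R$ and $E(v)\le\min E+\delta$.
\end{proposition}

\begin{proof}
Let $q(t)=a\cot at$, or $q(t)=1/t$ if $a=0$. Then $\dot q+q^2=-a^2$ and $q(T)\ge q(T_*)=b$. For smooth $\eta$ with $\eta(0)=0$, integration by parts gives
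\[
0\le\int_0^T|\dot\eta-q\eta|^2dt=\|\dot\eta\|_2^2-a^2\|\eta\|_2^2-q(T)|\eta(T)|^2.
\]
Hence $\beta\le1$, and $E$ is convex.

By~\eqref{eq:foc}, the minimizers of $E$ lie in the ball $\|v\|_2\le R$. For $v$ in this ball, the trajectory has length at most $C(M)$. Queries at the $n$ points $z(jT/n)$ therefore determine $E(v)$ and $\nabla E(v)$ up to $C(M)/n$. Run $m$ projected gradient steps with these approximate gradients. By~\eqref{eq:regret} and convexity, the average of the iterates is optimal up to $C(M)(m^{-1/2}+n^{-1})$. Take $m$ of order $\delta^{-2}$ and $n$ of order $\delta^{-1}$.
\end{proof}

\section{Analysis of the equilibrium price}\label{sec:price}

\begin{proposition}\label{prp:I}
There is a unique equilibrium price $\omega^*$. It satisfies
\begin{equation}\label{eq:growth}
I[\omega]-I[\omega^*]\ge\frac{\|\omega-\omega^*\|_2^2}{2(1+\beta)}\quad\text{for all }\omega\in L^2,
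\end{equation}
and
\begin{equation}\label{eq:price}
\omega^*+Q=-\int_\Omega\nabla P_x(\alpha^*_{x,\omega^*})\,dx.
\end{equation}
In particular, $\omega^*+Q$ is $1$-Lipschitz and $\|\omega^*+Q\|_2\le R$.
\end{proposition}

\begin{proof}
Suppose that $(x_k,\omega_k)\to(x,\omega)$. By~\eqref{eq:gradP} and~\eqref{eq:foc}, the functions $\alpha^*_{x_k,\omega_k}+\omega_k$ are relatively compact in the uniform norm, and every limit gives an optimal control for $(x,\omega)$. So the optimal control is continuous wherever it is unique. For each $\omega$, this is the case for almost every $x$. By dominated convergence, the demand $p_\omega=\int_\Omega\alpha^*_{x,\omega}\,dx$ is well defined and continuous in $\omega$.

Let $\alpha=\alpha^*_{x,\omega}$ and $\psi\in L^2$. At the price $\omega$, the cost of $\alpha+\eta$ is at most $\phi_\omega(x)+\frac{1+\beta}2\|\eta\|_2^2$. Using this control, with $\eta=-\psi/(1+\beta)$, at the price $\omega+\psi$, we get
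\[
\phi_{\omega+\psi}(x)\le\phi_\omega(x)+\langle\alpha,\psi\rangle-\frac{\|\psi\|_2^2}{2(1+\beta)}.
\]
Integration over $\Omega$ yields
\[
I[\omega+\psi]\ge I[\omega]+\langle Q-p_\omega,\psi\rangle+\frac{\|\psi\|_2^2}{2(1+\beta)}.
\]
Thus $I$ is strongly convex, and it is differentiable because its subgradient $Q-p_\omega$ is continuous. Its unique minimizer is the unique solution of~\eqref{eq:clearing}, and~\eqref{eq:growth} follows. Integrating~\eqref{eq:foc} over $\Omega$ gives~\eqref{eq:price}.
\end{proof}

The next result lets us detect a nonzero price without finding the equilibrium. Let $\Sigma_0$ and $\Sigma_1$ be the faces of $\Omega$ on which the first coordinate equals $0$ and $1$. Using the value function at the price zero, define
\[
\Theta(V,g)=\int_{\Sigma_0}\phi_0-\int_{\Sigma_1}\phi_0 .
\]

\begin{proposition}\label{prp:faces}
If $Q=0$, then $|\Theta(V,g)|\le s+(2R+s^{-1/2})\|\omega^*\|_2$ for all $s\in(0,T]$.
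\end{proposition}

\begin{proof}
By~\eqref{eq:price} and Proposition~\ref{prp:agent}, we have $\omega^*(0)=-\int_\Omega\nabla\phi_{\omega^*}\,dx$. The first component of this identity is
\[
\omega_1^*(0)=\int_{\Sigma_0}\phi_{\omega^*}-\int_{\Sigma_1}\phi_{\omega^*}.
\]
Since $P_x$ is $R$-Lipschitz, \eqref{eq:E} gives $|\phi_\omega+\frac12\|\omega\|_2^2-\phi_0|\le R\|\omega\|_2$. Constants cancel between the two faces, so $|\Theta|\le|\omega^*(0)|+2R\|\omega^*\|_2$. Finally, $\omega^*$ is $1$-Lipschitz, and averaging over $[0,s]$ gives $|\omega^*(0)|\le s+s^{-1/2}\|\omega^*\|_2$.
\end{proof}

\begin{lemma}\label{lma:hiding}
For every $\gamma>0$ there is an $\eps_0>0$, depending only on $\gamma$ and $T$, with the following property. Let $Q=0$, let $(V_0,g_0)$ be a pair with equilibrium price zero, and let $(V,g)$ be a random pair, both satisfying~\eqref{eq:class}. Assume that
\begin{itemize}
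\item $\Theta(V,g)\ge\gamma$ with probability at least $9/10$;
\item the two pairs agree outside a random closed set $\mathcal U$, and $\mathbb P(z\in\mathcal U)\le q$ for every $z\in\R^d$.
\end{itemize}
Then $N(d,\eps)\ge1/(5q)$ for $\eps\le\eps_0$, even if queries return all existing derivatives.
\end{lemma}

\begin{proof}
By Proposition~\ref{prp:faces} with $s=\min\{T,\gamma/2\}$, we can choose $\eps_0$ so that $\Theta\ge\gamma$ implies $\|\omega^*\|_2>2\eps_0$. Take a successful algorithm with $N$ queries. Its output has norm at most $\eps_0$ with probability at least $2/3$ on $(V_0,g_0)$, and with probability at most $1/3+1/10$ on $(V,g)$.

Use the same random seed in both runs. The outputs agree unless the run on $(V_0,g_0)$ queries a point of $\mathcal U$. That run is independent of $\mathcal U$, so this happens with probability at most $Nq$. Hence $Nq\ge7/30$.
\end{proof}

\section{A tempering algorithm}\label{sec:alg}

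Until the end of Proposition~\ref{prp:response}, we assume that $T>T_*$. We fix $\delta\in(0,1/2]$ and a price with $\|\omega\|_2\le R+1$, and we set $\tau=T-T_*$ and $\Lambda(t)=\int_0^t\omega\,ds$.

We first eliminate the interval $[\tau,T]$, on which the problem is convex. Let
\[
u(y)=\min\Big\{\int_\tau^T\Big[\frac{|v|^2}2+V(z)\Big]dt+g(z(T)):\ \dot z=v-\omega,\ z(\tau)=y-\Lambda(\tau)\Big\}.
\]
This function is $(1+T)$-Lipschitz, and Proposition~\ref{prp:convex} evaluates it to any accuracy. Adding $\pm\eta\,Y(T-t)/Y(T_*)$, where $\eta\in\R^d$, to an optimal trajectory shows that
\begin{equation}\label{eq:bstar}
u(y+\eta)+u(y-\eta)-2u(y)\le b_*|\eta|^2,\qquad b_*=\frac{\int_0^{T_*}(\dot Y^2+a^2Y^2)\,dt+b}{Y(T_*)^2}=\frac{\dot Y(T_*)}{Y(T_*)}.
\end{equation}
The last equality uses $\ddot Y=a^2Y$, $Y(0)=1$ and $\dot Y(0)=b$.

Next we discretize $[0,\tau]$. Let $n=\lceil d/\delta\rceil$, $h=\tau/n$, $D=nd$ and $V_j=V(\cdot-\Lambda(jh))$. For an initial state $x$ and $\xi=(\xi_1,\dots,\xi_n)\in\R^D$, put
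\[
F(\xi)=\frac{|\xi|^2}2+h\sum_{j=1}^nV_j(x_j)+u(x_n),\qquad x_j=x+\sqrt h\,(\xi_1+\dots+\xi_j).
\]
Let $\xi^*$ be a minimizer and $F^*=F(\xi^*)$; we suppress the dependence on $x$. The function $F(\xi)-|\xi|^2/2$ is $C$-Lipschitz. Therefore
\begin{equation}\label{eq:bounded}
F^*\ge F(0)-C,\qquad\text{and}\qquad|\xi|\le C\ \text{ whenever }F(\xi)\le F(0)+1.
\end{equation}

For $\xi$ as in~\eqref{eq:bounded}, let $v^\xi$ equal $\xi_j/\sqrt h$ on the $j$-th time step. Continue it on $[\tau,T]$ by a $\delta$-optimal function for $u(x_n)$ from Proposition~\ref{prp:convex}. Along a trajectory of bounded length, the Riemann sum in $F$ has error at most $Ch$. This gives $E(v^\xi)\le F(\xi)+C\delta$. Averaging a minimizer of $E$ over the time steps and applying Jensen's inequality gives, in the same way, $F^*\le\min E+Ch$. Thus
\begin{equation}\label{eq:transfer}
\|v^\xi\|_2\le C,\qquad E(v^\xi)-\min E\le F(\xi)-F^*+C\delta.
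\end{equation}

The next two lemmas show that the well of $F$ around $\xi^*$ is not too narrow and that, on average over $x$, all wells together are not too large. Define a symmetric $D\times D$ matrix $H$ by
\[
\zeta\cdot H\zeta=|\zeta|^2+a^2h\sum_{j=1}^n|\eta_j|^2+b_*|\eta_n|^2,\qquad\eta_j=\sqrt h\,(\zeta_1+\dots+\zeta_j).
\]
Its eigenvalues lie in $[1,C]$. We write $\Delta=\sqrt{\det H}$, and we let $k_t$ be the centered Gaussian density on $\R^d$ with covariance $t\,\mathrm{Id}$.

\begin{lemma}\label{lma:det}
We have $F(\xi^*+\zeta)\le F^*+\frac12\zeta\cdot H\zeta$ for all $\zeta\in\R^D$, and $\Delta\le C\kappa_+^d$.
\end{lemma}

\begin{proof}
By~\eqref{eq:class} and~\eqref{eq:bstar}, the function $F(\xi)-\frac12\xi\cdot H\xi$ is concave. So there is a vector $q$ with $F(\xi^*+\zeta)\le F^*+q\cdot\zeta+\frac12\zeta\cdot H\zeta$ for all $\zeta$. The minimality of $\xi^*$ forces $q=0$.

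We compute $\Delta^{-1}=(2\pi)^{-D/2}\int e^{-\zeta\cdot H\zeta/2}d\zeta$ by integrating out $\eta_n,\dots,\eta_1$ in turn, using
\[
\int k_h(\eta'-\eta)\,e^{-p|\eta'|^2/2}\,d\eta'=(1+hp)^{-d/2}\exp\Big(-\frac{p\,|\eta|^2}{2(1+hp)}\Big).
\]
The result is
\[
\Delta=\prod_{j=1}^n(1+hp_j)^{d/2},\qquad p_n=b_*+a^2h,\qquad p_{j-1}=\frac{p_j}{1+hp_j}+a^2h.
\]
Here $0\le p_j\le b_*+a^2\tau$, so $p_{j-1}=p_j+h(a^2-p_j^2)+O(h^2)$. This is a first-order scheme for the equation $\dot p=a^2-p^2$ with $p(T_*)=b_*$, whose solution is $p=\dot Y/Y$. Hence $p_j=p(T-jh)+O(h)$, and
\[
\log\Delta\le\frac d2\sum_{j=1}^nhp_j\le\frac d2\log\frac{Y(T)}{Y(T_*)}+Cdh.
\]
Since $dh\le\tau$, the proof is complete.
\end{proof}

By~\eqref{eq:bounded} we can fix a number $s=Cd^{1/8}$ such that $s\ge\sqrt\tau\,(|\xi^*|+2d^{1/8})$ for every $x$. Define
\[
\mathcal D=\{\xi\in\R^D:|x_n-x|\le s\},\qquad Z_\theta(x)=(2\pi\theta)^{-D/2}\int_{\mathcal D}e^{-(F(\xi)-F^*)/\theta}\,d\xi .
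\]

\begin{lemma}\label{lma:Z}
For every $\theta>0$, we have $\int_\Omega Z_\theta(x)\,dx\le e^{Cd^{3/4}}$.
\end{lemma}

\begin{proof}
For a Lipschitz function $f$ on $\R^d$, let $\mathcal S_tf(x)=\min_y\{f(y)+|x-y|^2/(2t)\}$, and let
\[
K_f\psi(x)=\int k_{\theta h}(x-y)\,e^{(\mathcal S_hf(x)-f(y))/\theta}\,\psi(y)\,dy.
\]

\noindent\textit{Claim.} We have $\|K_f\psi\|_{L^2(\R^d)}\le\|\psi\|_{L^2(\R^d)}$ for all $\psi\ge0$.

By density and Fatou's lemma, we may assume that $\psi=m_0e^{f/\theta}$ with $0\le m_0\in C_c^\infty$. The function $m(t,\cdot)=k_{\theta t}*m_0$ solves $\partial_tm=\frac\theta2\operatorname{div}\nabla m$. The Hopf--Lax function $U(t,x)=\mathcal S_tf(x)$ is Lipschitz, equals $f$ at $t=0$, and satisfies $\partial_tU=-\frac12|\nabla U|^2$ almost everywhere~\cite[Section 3.3]{Evans}. Since $m$ and its derivatives have Gaussian decay, we may integrate by parts and obtain, for a.e.\ $t$,
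\begin{align*}
\frac d{dt}\int m^2e^{2U/\theta}dx&=-\int\Big[\theta|\nabla m|^2+2m\nabla m\cdot\nabla U+\frac{m^2}\theta|\nabla U|^2\Big]e^{2U/\theta}dx\\
&=-\frac1\theta\int|\theta\nabla m+m\nabla U|^2e^{2U/\theta}dx\le0.
\end{align*}
Comparing $t=h$ with $t=0$ proves the claim.

Now let $f_n=hV_n+u$ and $f_j=hV_j+\mathcal S_hf_{j+1}$ for $1\le j<n$. These functions are Lipschitz and do not depend on $x$. Dynamic programming gives $F^*=\mathcal S_hf_1(x)$. With $x_0=x$, it follows that
\[
\sum_{j=1}^n\big(\mathcal S_hf_j(x_{j-1})-f_j(x_j)\big)=F^*-F(\xi)+\frac{|\xi|^2}2 .
\]
Let $\Omega_s=\{y:\dist(y,\Omega)\le s\}$. Changing variables from $\xi$ to $(x_1,\dots,x_n)$, we find that $Z_\theta\le K_{f_1}\cdots K_{f_n}\mathbf 1_{\Omega_s}$ on $\Omega$. The claim and the Cauchy--Schwarz inequality give $\int_\Omega Z_\theta\le|\Omega_s|^{1/2}$. Finally, with $\lambda=\sqrt d$,
\[
|\Omega_s|\le e^{\lambda s^2}\int_{\R^d}e^{-\lambda\dist(y,\Omega)^2}dy=e^{\lambda s^2}\big(1+\sqrt{\pi/\lambda}\big)^d\le e^{Cd^{3/4}}.\qedhere
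\]
\end{proof}

We now describe the search. The temperatures are $\theta_i=d^{-3/4}(1+1/D)^{-i}$ for $0\le i\le J$, where $J$ is the first index with $\theta_J\le\delta/D$. Then
\begin{equation}\label{eq:J}
\theta_J\ge\frac{\delta}{2D},\qquad1\le J\le2D\log\frac{2D}\delta .
\end{equation}
Let $\widetilde F$ be the function obtained from $F$ by evaluating $u$ with Proposition~\ref{prp:convex} to accuracy $\theta_J$. Let $\Gamma_\theta$ be the centered Gaussian density on $\R^D$ with covariance $\theta H^{-1}$. Given a guess $c$ for $F^*$, put
\[
\mu_i(\xi)=(2\pi\theta_i)^{-D/2}\,\mathbf 1_{\mathcal D}(\xi)\,e^{(c-\widetilde F(\xi))/\theta_i}.
\]
We run a Markov chain on $\{o\}\cup(\{0,\dots,J\}\times\mathcal D)$, starting from the extra state $o$, which has level $-1$. At each step, a fair coin decides whether the chain tries to raise or to lower its level by one.
\begin{itemize}
\item From $(i,\xi)$ to a level $i'\in\{0,\dots,J\}$, it draws $\zeta\sim\Gamma_{|\theta_i-\theta_{i'}|}$ and moves to $(i',\xi+\zeta)$ with probability $\min\{1,\mu_{i'}(\xi+\zeta)/\mu_i(\xi)\}$.
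\item From $o$ to level $0$, it draws $\xi\sim\Gamma_{\theta_0}$ and moves to $(0,\xi)$ with probability $\min\{1,\mu_0(\xi)/\Gamma_{\theta_0}(\xi)\}$.
\item From $(0,\xi)$ to level $-1$, it moves to $o$ with probability $\min\{1,\Gamma_{\theta_0}(\xi)/\mu_0(\xi)\}$.
\end{itemize}
In all other cases the chain does not move.

\begin{lemma}\label{lma:hit}
Assume that $|c-F^*|\le\theta_J$. Let $\mathsf T$ be the time at which the chain first enters the set $A=\{(J,\xi):F(\xi)\le F^*+2\delta\}$. Then
\[
\mathbb E\,\mathsf T\le J\Delta\,e^{Cd^{3/4}}\Big(1+\sum_{i=0}^JZ_{\theta_i}(x)\Big).
\]
\end{lemma}

\begin{proof}
The assumption and Lemma~\ref{lma:det} give
\begin{equation}\label{eq:mu}
\int\mu_i\le e^2Z_{\theta_i}(x)<\infty,\qquad\mu_i(\xi)\ge e^{-2}\Delta^{-1}\Gamma_{\theta_i}(\xi-\xi^*)\quad\text{for }\xi\in\mathcal D.
\end{equation}
Let $\mu$ be the measure with mass one at $o$ and density $\mu_i$ on level $i$. The transition operator $\mathsf P$ is reversible for $\mu$, and its Dirichlet form is
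\[
\mathcal Q(f)=\langle f,f-\mathsf Pf\rangle_\mu=\int c_{-1}\,\big(f(o)-f(0,\xi)\big)^2d\xi+\sum_{i=0}^{J-1}\iint c_i\,\big(f(i,\xi)-f(i+1,\xi')\big)^2d\xi\,d\xi',
\]
where
\[
c_{-1}=\tfrac12\min\{\Gamma_{\theta_0}(\xi),\mu_0(\xi)\},\qquad c_i=\tfrac12\min\{\mu_i(\xi),\mu_{i+1}(\xi')\}\,\Gamma_{\theta_i-\theta_{i+1}}(\xi-\xi').
\]

\noindent\textit{Claim 1.} If $f$ is bounded and vanishes on $A$, then $f(o)^2\le\mathcal R\,\mathcal Q(f)$, where $\mathcal R=J\Delta e^{Cd^{3/4}}$.

Let $B$ be a standard Brownian motion in $\R^D$, and put $\Xi_i=\xi^*+H^{-1/2}B(\theta_i)$. The $\R^d$-valued martingale $\sqrt h\sum_j(H^{-1/2}B(\theta))_j$ has second moment at most $\tau d\theta$, because $H\ge\mathrm{Id}$. By Doob's inequality and the choice of $s$, all the $\Xi_i$ lie in $\mathcal D$ with probability at least $3/4$. Also, $|B(\theta_J)|^2\le4D\theta_J\le4\delta$ with probability at least $3/4$, and in that case $F(\Xi_J)\le F^*+2\delta$ by Lemma~\ref{lma:det}. So, with probability at least $1/2$, the sequence $o,(0,\Xi_0),\dots,(J,\Xi_J)$ is a path from $o$ to $A$ in the state space.

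The densities of $\Xi_0$ and of $(\Xi_i,\Xi_{i+1})$ are
\[
\nu_{-1}=\Gamma_{\theta_0}(\xi-\xi^*),\qquad\nu_i=\Gamma_{\theta_{i+1}}(\xi'-\xi^*)\,\Gamma_{\theta_i-\theta_{i+1}}(\xi-\xi').
\]
On the event above, $|f(o)|$ is at most the sum of the absolute increments of $f$ along the path. Taking expectations and applying the Cauchy--Schwarz inequality, we get
\[
\frac{f(o)^2}4\le\mathcal Q(f)\sum_{i=-1}^{J-1}\int\frac{\nu_i^2}{c_i},
\]
where the integrals are over $\mathcal D$ or $\mathcal D\times\mathcal D$. We bound them using~\eqref{eq:mu} and $1/\min\{p,q\}\le1/p+1/q$. First,
\[
\int\frac{\nu_{-1}^2}{c_{-1}}\le2\int\frac{\Gamma_{\theta_0}(\xi-\xi^*)^2}{\Gamma_{\theta_0}(\xi)}\,d\xi+2e^2\Delta=2e^{\xi^*\cdot H\xi^*/\theta_0}+2e^2\Delta\le e^{Cd^{3/4}}\Delta.
\]
Next, let $\theta=\theta_i$ and $\theta'=\theta_{i+1}$ with $0\le i<J$. Then
\[
\int\frac{\nu_i^2}{c_i}\le2e^2\Delta\Big(1+\int\frac{\Gamma_{\theta'}^2*\Gamma_{\theta-\theta'}}{\Gamma_\theta}\Big)=2e^2\Delta\big(1+(\theta/\theta')^D\big)\le2e^2(1+e)\Delta .
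\]
To verify the equality, change variables so that $H=\mathrm{Id}$; the integral then factors over the coordinates. In one dimension, $\Gamma_{\theta'}^2=(4\pi\theta')^{-1/2}\Gamma_{\theta'/2}$ and $\int\Gamma_{\theta-\theta'/2}/\Gamma_\theta=\theta(4\pi/\theta')^{1/2}$. This proves Claim~1.

\medskip
\noindent\textit{Claim 2.} We have $\mathbb E\,\mathsf T\le\mathcal R\int d\mu$.

Denote the chain by $(X_k)$. For $\lambda\in(0,1)$, let $G(\cdot)=\sum_{k\ge0}\lambda^k\,\mathbb P_\cdot(X_k=o,\ k<\mathsf T)$. This function is bounded, vanishes on $A$, and satisfies $G=\mathbf 1_{\{o\}}+\lambda\mathsf PG$ outside $A$. By Claim~1,
\[
G(o)=\langle G,G-\lambda\mathsf PG\rangle_\mu\ge\lambda\mathcal Q(G)\ge\lambda G(o)^2/\mathcal R,
\]
so $G(o)\le\mathcal R/\lambda$. The strong Markov property gives $G\le G(o)$ everywhere. By reversibility,
\[
\sum_{k\ge0}\lambda^k\,\mathbb P_o(\mathsf T>k)=\int G\,d\mu\le\frac{\mathcal R}\lambda\int d\mu .
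\]
Letting $\lambda\to1$ proves Claim~2. The lemma follows from the first bound in~\eqref{eq:mu}.
\end{proof}

\begin{proposition}\label{prp:response}
Let $T>T_*$, $\|\omega\|_2\le R+1$ and $0<\delta\le1/2$, and let $x$ be uniform on $\Omega$. A randomized method with at most $\kappa_+^de^{Cd^{3/4}}\delta^{-12}$ queries returns a control $\alpha$ with $\|\alpha\|_2\le C$ whose cost exceeds $\phi_\omega(x)$ by at most $C\delta$ in expectation. The expectation is over $x$ and the random choices of the method.
\end{proposition}

\begin{proof}
By~\eqref{eq:bounded}, one of the guesses $c=\widetilde F(0)-k\theta_J$, with integer $0\le k\le C/\theta_J$, is within $\theta_J$ of $F^*$. For the first such guess, Lemmas~\ref{lma:det}, \ref{lma:Z} and~\ref{lma:hit} bound the average of $\mathbb E\,\mathsf T$ over $x$ by a number $L=J^2\kappa_+^de^{Cd^{3/4}}$.

Run the chain for $\lceil L/\delta\rceil$ steps for every guess. Among $0$ and all the visited points, let $\xi$ minimize $\widetilde F$, and return $\alpha=v^\xi-\omega$. We always have $F(\xi)\le F(0)+2\theta_J\le F(0)+1$, so~\eqref{eq:transfer} applies and $F(\xi)-F^*\le C$. By Markov's inequality, $F(\xi)\le F^*+2\delta+2\theta_J$ with probability at least $1-\delta$. Hence the expected excess cost is at most $C\delta$.

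Each step uses at most $n+C\theta_J^{-3}$ queries. By~\eqref{eq:J} and $D\le2d^2/\delta$, the quantities $1/\theta_J$, $J^2$ and $n+\theta_J^{-3}$ are at most $\delta^{-2}$, $\delta^{-3}$ and $\delta^{-6}$, up to factors polynomial in $d$. These factors are absorbed in $e^{Cd^{3/4}}$, and the total number of queries is as stated.
\end{proof}

\begin{theorem}\label{thm:upper}
With $m$ of order $\eps^{-4}$ and $\delta$ of order $\eps^2$, Algorithm~\ref{alg:main} attains the upper bounds in parts~(i) and~(ii) of Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
Let $e_k$ be the excess cost of $\alpha^{(k)}$ at the price $\omega^{(k)}$. Using the same control at the price $\omega^*$ gives
\[
\phi_{\omega^*}(x^{(k)})\le\phi_{\omega^{(k)}}(x^{(k)})+e_k+\langle\alpha^{(k)},\omega^*-\omega^{(k)}\rangle .
\]
The point $x^{(k)}$ is independent of $\omega^{(k)}$. So Proposition~\ref{prp:convex} or~\ref{prp:response} gives $\mathbb Ee_k\le C\delta$, and
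\[
\mathbb E\,I[\omega^{(k)}]-I[\omega^*]\le\mathbb E\langle Q-\alpha^{(k)},\omega^{(k)}-\omega^*\rangle+C\delta .
\]
We have $\omega^*\in\mathcal B$ and $\|Q-\alpha^{(k)}\|_2\le C$. Hence~\eqref{eq:regret}, \eqref{eq:growth} and convexity yield $\mathbb E\|\bar\omega-\omega^*\|_2^2\le C(m^{-1/2}+\delta)$. Choose $m$ and $\delta$ so that this is at most $\eps^2/3$, and apply Markov's inequality. The number of queries is at most $Cm\delta^{-3}$ if $T\le T_*$, and at most $m\kappa_+^de^{Cd^{3/4}}\delta^{-12}$ otherwise.
\end{proof}

\section{Hard examples}\label{sec:examples}

In this section $Q=0$. We apply Lemma~\ref{lma:hiding} to two families of costs. In both, the perturbation has a small length scale $r$, independent of $d$, and is supported near $\Sigma_1$, inside the half-space $\{z_1>1/2\}$. All gradients are bounded by $Cr$. By~\eqref{eq:foc}, optimal trajectories at the price zero then have speed at most $Cr$. We always take $r$ so small that the gradient bounds in~\eqref{eq:class} hold and that the optimal trajectories from $\Sigma_0$ stay in $\{z_1<1/2\}$, with or without the perturbation. Consequently,
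\begin{equation}\label{eq:unaffected}
\text{the perturbation does not change $\phi_0$ on $\Sigma_0$.}
\end{equation}

\subsection{Case One: $T>T_*$}

We use wells with the radial profile
\[
w(\rho)=\begin{cases}\rho^2/2-1/4,&0\le\rho\le1/2,\\-(1-\rho)^2/2,&1/2\le\rho\le1,\\0,&\rho\ge1.\end{cases}
\]
It is nondecreasing and $\frac12$-Lipschitz, and $w(\rho)\le\min\{0,\rho^2/2-1/4\}$. Beyond the conjugate time, such a well attracts agents who start outside it.

\begin{lemma}\label{lma:capture}
For $1<\kappa<\kappa_-$ there is a Lipschitz path $\rho:[0,T]\to[0,\infty)$ with $\rho(0)=\kappa$ and
\[
-\gamma_0:=\int_0^T\Big[\frac{\dot\rho^2}2+a^2w(\rho)\Big]dt+b\,w(\rho(T))<0 .
\]
\end{lemma}

\begin{proof}
If $\kappa^2<(1+bT)/2$, move at constant speed from $\kappa$ to $\kappa/(1+bT)$. The cost is at most $\frac{b\kappa^2}{2(1+bT)}-\frac b4<0$.

Otherwise $a>0$, and $\kappa$ is smaller than the second term in the definition of $\kappa_-$. Let $\eta(t)=\sin(a\min\{t,T_*\})/\sin(aT_*)\in[0,1]$ and $\rho=\kappa-\eta/2$. Then $w(\rho)\le-\eta^2/8+(\kappa-1)/2$. Since $\int_0^{T_*}(\dot\eta^2-a^2\eta^2)\,dt=a\cot aT_*=b$, the cost is at most
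\[
-\frac{a^2(T-T_*)}8+\frac{(\kappa-1)(a^2T+b)}2<0.\qedhere
\]
\end{proof}

The wells will overlap. To obtain the sharp rate, we must combine them without any loss in the bound on the Hessian.

\begin{lemma}\label{lma:wells}
Let $S\subset\R^d$ be finite, and let $r,\lambda>0$. There is a function $W\in C_c^\infty(\R^d)$, supported within distance $(1+\lambda)r$ of $S$, such that $W\le0$, $|\nabla W|\le r$, $\|D^2W\|\le1$, and
\[
W(z)\le r^2w(|z-c|/r)+\lambda r^2\quad\text{for all }z\in\R^d,\ c\in S.
\]
\end{lemma}

\begin{proof}
By scaling, we may take $r=1$. Let $\bar f$ be the convex envelope of
\[
f(z)=\frac{|z|^2}2+\min\Big\{0,\ \min_{c\in S}\frac{|z-c|^2}2-\frac14\Big\},
\]
and let $W_0(z)=\bar f(z)-|z|^2/2$. Then $-1/4\le W_0\le0$.

Since $f(z)-|z|^2$ is concave, we have $f(z+y)+f(z-y)-2f(z)\le2|y|^2$. Translating the convex combinations that define $\bar f(z)$ by $\pm y$ gives the same inequality for $\bar f$. As $\bar f$ is also convex, every mollification $W$ of $W_0$ satisfies $\|D^2W\|\le1$. From $-1/4\le W(z-\nabla W(z))\le-|\nabla W(z)|^2/2$ we get $|\nabla W|\le1$. It follows that $W_0$ is $1$-Lipschitz.

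If $\dist(y,S)\ge1$, then $|z-y|^2+|z-c|^2\ge1/2$ for all $z$ and all $c\in S$. So the affine function $z\mapsto(|z|^2-|z-y|^2)/2$ lies below $f$, and $W_0(y)=0$.

Finally, let $c\in S$ and $|\mathbf e|=1$. The inequality $W_0(c+\rho\mathbf e)\le w(\rho)$ holds for $\rho\le1/2$ and for $\rho\ge1$, because $\bar f\le f$. It extends to $[1/2,1]$, where $W_0(c+\rho\mathbf e)+\rho^2/2$ is convex and $w(\rho)+\rho^2/2$ is affine. The mollification of $W_0$ with radius $\lambda$ has all the required properties.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $T>T_*$ and $1<\kappa<\kappa_-$. There is an $\eps_0>0$ such that $N(d,\eps_0)\ge\kappa^{d-1}/(14d)$ for all large $d$.
\end{theorem}

\begin{proof}
Fix a small $r$, with $\kappa r<1/4$. Let $S$ be a Poisson point process on $\{1\}\times[-1,2]^{d-1}$, with intensity such that a $(d-1)$-dimensional ball of radius $\kappa r$ contains $d$ points on average. Take $W$ from Lemma~\ref{lma:wells} with $\lambda=1/d$, and set
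\[
V=a^2W,\qquad g=bW,\qquad V_0=g_0=0 .
\]
The reference pair has price zero. Let $\mathcal U$ be the closed $(1+1/d)r$-neighborhood of $S$. The probability that a given point lies in $\mathcal U$ is at most
\[
d\Big(\frac{1+1/d}\kappa\Big)^{d-1}\le e\,d\,\kappa^{1-d}.
\]

We have $\phi_0\le0$ everywhere, and $\phi_0=0$ on $\Sigma_0$ by~\eqref{eq:unaffected}. Suppose that $x\in\Sigma_1$ is within distance $\kappa r$ of some $c\in S$. With $\rho$ from Lemma~\ref{lma:capture}, the trajectory $z(t)=c+\rho(t)(x-c)/\kappa$ starts at $x$ and satisfies $|\dot z|\le r|\dot\rho|$ and $|z-c|\le r\rho$. Hence, for large $d$,
\[
\phi_0(x)\le r^2\Big(-\gamma_0+\frac{a^2T+b}d\Big)\le-\frac{r^2\gamma_0}2 .
\]
The remaining part of $\Sigma_1$ has expected measure $e^{-d}$. So it has measure at most $1/2$ with probability at least $1-2e^{-d}\ge9/10$, and in that case $\Theta(V,g)\ge r^2\gamma_0/4$. This bound does not depend on $d$, and Lemma~\ref{lma:hiding} completes the proof.
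\end{proof}

\begin{remark}
The same well misleads the iteration of~\cite{WFN} with one asset, for every $T>T_*$. Take $d=1$, $S=\{1+\kappa r\}$ and a small $\lambda$. Then $\phi_0(1)<0=\phi_0(0)$, so $\omega^*\ne0$ by Proposition~\ref{prp:faces}. However, $V$ and $g$ vanish near $[0,1]$. Thus $(\alpha,\omega)=(0,0)$ is a fixed point of~\cite[Algorithm 1]{WFN} for any number of agents and time steps, and the iteration is linear near it. With both step sizes equal to $1/2$, it reads $\alpha\mapsto(\alpha-\omega)/2$, $\omega\mapsto\omega/2$ there, so the wrong price is locally attracting.
\end{remark}

\subsection{Case Two: $a,b>0$ and $T$ large}

The rate in Theorem~\ref{thm:lower} grows only like a power of $T$. To do better, we use the running cost to gather the agents exponentially close to a few centers. From a center they can leave in any direction at almost no extra cost, so an exponentially narrow terminal well attracts all of them.

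In this subsection, $K$, $K_1$ and $T_0$ depend only on $a$ and $b$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$, supported in $[1,3]$, with $\chi(2)=1$. Choose $\mu>0$ with $\mu(|\chi'|+|\chi''|)\le b/2$, and put $t_0=16/\mu$. Then choose $\ell\in(0,1/4]$ with $8a^2\ell^2t_0\le\mu/8$. Let $f$ be a smooth nondecreasing function on $[0,\infty)$ that equals $a^2\rho^2/2$ on $[0,\ell]$, is constant on $[4\ell,\infty)$, and satisfies $|f''|\le a^2$. Note that $0\le f'(\rho)\le a^2\rho$ and $0\le f\le8a^2\ell^2$. For nonnegative paths $\rho\in H^1(0,T)$, define
\[
\mathcal E(\rho)=\int_0^T\Big[\frac{\dot\rho^2}2+f(\rho)\Big]dt-\mu\chi(\rho(T)),\qquad\Psi(s)=\min_{\rho(0)=s}\mathcal E(\rho).
\]

\begin{lemma}\label{lma:turnpike}
There are $K_1$ and $T_0$ such that, for all $T\ge T_0$ and $s\in[0,8]$, some nonnegative path satisfies
\[
\rho(0)=s,\qquad\rho(T/2)=0,\qquad\chi(\rho(T))\ge\tfrac12,\qquad\mathcal E(\rho)\le\Psi(s)+K_1e^{-aT}.
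\]
\end{lemma}

\begin{proof}
Let $\bar\rho$ be a minimizer. Comparison with the path that goes to $0$ in unit time and stays there shows that the running cost of $\bar\rho$ is bounded independently of $T$. Since $f\ge a^2\ell^2/2$ on $[\ell,\infty)$, the path spends time at most $K$ above $\ell$. For large $T$, the first and last times at which $\bar\rho\le\ell$ therefore satisfy $t_1\le K$ and $t_2\ge T-K$.

Replacing $\bar\rho$ by $\min\{\bar\rho,\ell\}$ on $[t_1,t_2]$ does not increase the cost, so we may assume that $\bar\rho\le\ell$ there. The solution of $\ddot\rho=a^2\rho$ with the same boundary values stays in $[0,\ell]$, and it is the unique minimizer of $\int_{t_1}^{t_2}(\dot\rho^2+a^2\rho^2)\,dt$. Hence it equals $\bar\rho$, and
\[
\bar\rho(t)\le\ell\big(e^{-a(t-t_1)}+e^{-a(t_2-t)}\big)\quad\text{on }[t_1,t_2].
\]
In particular, $\bar\rho(T/2\pm1)\le2\ell e^{a(K+1)}e^{-aT/2}$. Let $\rho$ agree with $\bar\rho$ outside $(T/2-1,T/2+1)$, vanish at $T/2$, and be linear on the two halves of this interval. Its cost on the interval is at most $K_1e^{-aT}$, which gives the bound on $\mathcal E(\rho)$.

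Let $\mathcal E_1$ be the running cost of $\rho$ on $[0,T/2]$. For $T\ge2t_0$, consider the path that follows $\rho$ until $T/2$, stays at $0$ until $T-t_0$, and then moves linearly to $2$. Comparison with it gives
\[
\mathcal E_1-\mu\chi(\rho(T))\le\Psi(s)+K_1e^{-aT}\le\mathcal E_1+\frac2{t_0}+8a^2\ell^2t_0-\mu+K_1e^{-aT}.
\]
Once $K_1e^{-aT}\le\mu/4$, this implies $\chi(\rho(T))\ge1/2$.
\end{proof}

\begin{theorem}\label{thm:long}
Let $a,b>0$. There are $K$ and $T_0$ such that, for every $T\ge T_0$, some $\eps_0>0$ satisfies
\[
N(d,\eps_0)\ge\tfrac15\,e^{(aT/2-K)(d-1)}\quad\text{for all }d\ge2 .
\]
\end{theorem}

\begin{proof}
Fix a small $r<1/8$, depending on $a,b,T$. Let $S_1$ be a maximal subset of $\Sigma_1$ whose points are at mutual distances at least $8r$. Let $S$ be the union of $S_1$ and its reflection through the center of $\Omega$. The reference costs are
\[
V_0(z)=r^2f\big(\dist(z,S)/r\big),\qquad g_0(z)=-\mu r^2\chi\big(\dist(z,S)/r\big).
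\]
The open balls of radius $4r$ about the points of $S$ are disjoint, and both profiles are constant on $[3,\infty)$. So these costs are smooth, with $\|D^2V_0\|\le a^2$ and $\|D^2g_0\|\le b/2$. The symmetry gives $\Theta(V_0,g_0)=0$ and $I[-\omega]=I[\omega]$. By uniqueness, the reference price is zero.

Fix a smooth function $\psi:\R\to[0,1]$ with $\psi(0)=1$ that vanishes on $[1,\infty)$. For a unit vector $\mathbf e$ and $\sigma\in(0,1]$, let
\[
h_{\mathbf e}(y)=\sigma^2\,\chi(|y|)\,\psi\Big(\sigma^{-2}\Big|\frac y{|y|}-\mathbf e\Big|^2\Big).
\]
The map $y\mapsto y/|y|$ on $\{|y|\ge1\}$ and the function $y\mapsto\sigma^2\psi(|y-\mathbf e|^2/\sigma^2)$ have first and second derivatives bounded in operator norm, independently of $d$ and $\sigma$. The same is therefore true of $h_{\mathbf e}$. Choose $\nu>0$, depending only on $b$, with $\nu\|D^2h_{\mathbf e}\|\le b/2$. Put $\sigma^2=4K_1e^{-aT}/\nu$, and increase $T_0$ so that $\sigma\le1$. With $\mathbf e$ uniform on the unit sphere, set
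\[
V=V_0,\qquad g(z)=g_0(z)-\nu r^2\sum_{c\in S_1}h_{\mathbf e}\Big(\frac{z-c}r\Big).
\]
The summands have disjoint supports, so~\eqref{eq:class} holds.

A given point $z$ is within distance $3r$ of at most one $c\in S_1$. It lies in the support of $g-g_0$ only if $\mathbf e$ is within distance $\sigma$ of the direction of $z-c$. This spherical cap is part of the boundary of a convex subset of a ball of radius $\sigma$. Since surface area is monotone on convex bodies, the cap has probability at most $\sigma^{d-1}$.

Now let $x\in\Sigma_1$, and let $c$ be a nearest point of $S$. By maximality, $c\in S_1$ and $x=c+rs\mathbf e'$ with $s\le8$ and $|\mathbf e'|=1$. Since $\dist(\cdot,S)$ is $1$-Lipschitz, every trajectory from $x$ has reference cost at least $r^2\Psi(s)$ at the price zero. For the perturbed costs, take $\rho$ from Lemma~\ref{lma:turnpike}, and use the trajectory
\[
z(t)=c+r\rho(t)\,\mathbf e'\quad(t\le T/2),\qquad z(t)=c+r\rho(t)\,\mathbf e\quad(t\ge T/2).
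\]
As $f$ is nondecreasing, $V(z(t))\le r^2f(\rho(t))$. As $\rho(T)\in[1,3]$, we have $g(z(T))=-r^2(\mu+\nu\sigma^2)\chi(\rho(T))$. The perturbed value at $x$ is therefore at most
\[
r^2\big(\Psi(s)+K_1e^{-aT}-\nu\sigma^2/2\big)=r^2\Psi(s)-K_1r^2e^{-aT}.
\]
Together with~\eqref{eq:unaffected} and $\Theta(V_0,g_0)=0$, this gives $\Theta(V,g)\ge K_1r^2e^{-aT}$ for every $\mathbf e$ and $d$. Lemma~\ref{lma:hiding} yields $N(d,\eps_0)\ge\sigma^{1-d}/5$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part~(i) and the upper bound in~(ii) are Theorem~\ref{thm:upper}. Since $N(d,\eps)$ is nonincreasing in $\eps$, the lower bound in~(ii) follows from Theorem~\ref{thm:lower}, applied with a slightly larger $\kappa$.

If $a=0$, then $Y(T_*)=2$, so $\kappa_-=\kappa_+=\sqrt{(1+bT)/2}$. Thus~(ii) implies~(iii).

If $a,b>0$, then $\kappa_+^2\le Y(T)\le(1+b/a)e^{aT}$. Part~(iv) follows from the upper bound in~(ii) and Theorem~\ref{thm:long}.
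\end{proof}

\section{Conclusion}\label{sec:conclusion}

The price functional is convex for all costs, but this does not make the price cheap to compute when there are many assets. For uniform initial holdings and the class~\eqref{eq:class}, a dimension-free number of cost evaluations suffices at every fixed tolerance if and only if $T\le T_*$. Beyond $T_*$, averaging over the agents keeps the dependence on the tolerance polynomial, with an exponent independent of $d$, but the dependence on $d$ is exponential.

We have determined the exponential rate exactly when $a=0$, and up to a factor independent of $T$ when $a,b>0$ and $T$ is large. The exact rate for $a>0$ remains open. We have not tried to optimize the powers of $1/\eps$ or the term $d^{3/4}$.

\end{document}
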